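# The Logarithm Is Necessary in Projected Stochastic Gradient Descent for Incomplete Tensor Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Needell and Xue proved that their projected method mSGDT, run with step sizes $C/\sqrt t$ on a bounded convex domain, solves a consistent t-product system with missing entries to expected error $O(\log T/\sqrt T)$ in $T$ steps. The logarithm comes from a theorem about nonsmooth functions, whereas the objective is quadratic. We show that it nevertheless cannot be removed. For each of their three missing data models (with at least two frontal slices in the frontal slice model), each observation probability $0<p<1$ and each large $T$, we construct a system and a polytopal domain, of dimension polynomial in $T$, on which the last iterate has error $\Omega(\log T/\sqrt T)$. For small $C$ and a fixed number of frontal slices, the worst-case coefficient has order $C(1-p)/p^2$. No nonincreasing step size sequence chosen independently of $T$ has worst-case error $o(\sqrt{\log T/T})$. The construction also applies to projected SGD on a quadratic with bounded i.i.d. additive noise.

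**Keywords:** t-product, missing data, stochastic gradient descent, last iterate, lower bounds

## 1 Introduction

Linear systems over third-order tensors, with multiplication given by the t-product [2], are used to model data such as video and multichannel signals. When the coefficient tensor is large and some of its entries were never recorded, one wants a solver that reads a single incomplete row slice at a time. Ma and Needell [3] gave such a solver for matrices. Ma, Needell and Xue [1] treated tensors under three patterns of missingness. Their algorithm, mSGDT, is projected stochastic gradient descent (SGD) with a correction that makes the update direction unbiased.

The first main theorem of [1] bounds the expected objective after $T$ steps by $O(\log T/\sqrt T)$. It is deduced from a result of Shamir and Zhang [4] for general convex functions, where the logarithm is known to be needed [5]. The setting of mSGDT is much narrower. The objective is quadratic, the update directions are i.i.d. affine maps, and the only noise at the solution comes from the mask. For unconstrained consistent least squares with complete data, last-iterate bounds without logarithms are known [12, 13]. One might therefore expect the logarithm in [1] to be an artifact of the proof.

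In this paper we show that it is not. We make three contributions.

1. For all three missing data models and $0<p<1$, we construct consistent systems and convex domains, depending on $T$, on which mSGDT has error $\Omega(\log T/\sqrt T)$. The frontal slice model requires at least two slices. We know of no earlier last-iterate lower bound with this logarithm for a quadratic objective.

2. We sharpen the upper bound. For small $C$ and a fixed number of frontal slices, the two bounds show that the coefficient of $\log T/\sqrt T$ has order $C(1-p)/p^2$. The logarithm is absent when $p=1$.

3. We show that changing to another nonincreasing step size sequence, independent of $T$, can improve the worst-case rate to $\sqrt{\log T/T}$ and no further.

**Organization.** The remainder of this section fixes notation and recalls the algorithm. Section 2 discusses earlier work and states the results, Section 3 proves the lower bounds, and Section 4 concludes. The Appendix contains one technical lemma and the proof of the upper bound.

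### 1.1 Background on Tensors

**Notation.** We view $\mathcal A\in\mathbb R^{m\times\ell\times n}$ as an $m\times\ell$ matrix whose entries are *tubes* in $\mathbb R^n$. Its $i$th row slice is $\mathcal A_{i::}$, and its $k$th frontal slice collects the $k$th entries of all tubes. Indices start at zero. The tube $\delta_k$ has a one in position $k \bmod n$ and zeros elsewhere. All norms are Euclidean or Frobenius, and $\mathcal P_W$ is the projection onto $W$.

**Definition 1** (t-product). The product $\mathcal A*\mathcal X$ is the matrix product in which tubes are multiplied by circular convolution. The transpose $\mathcal A^T$ transposes the matrix of tubes and replaces position $k$ of each tube by position $-k \bmod n$.

We will use the inequality $\|\mathcal X*\mathcal Y\|\le\sqrt n\,\|\mathcal X\|\|\mathcal Y\|$ from [1, Lemma 3].

### 1.2 Missing Data Models and mSGDT

Let $\mathcal B=\mathcal A*\mathcal X_\star$ with $\mathcal X_\star\in\mathbb R^{\ell\times q\times n}$, and let
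$$F(\mathcal X)=\frac1{2m}\|\mathcal A*\mathcal X-\mathcal B\|^2 .$$
Each model of [1] divides a row slice into *cells*, which are observed independently with probability $p$.

1. (Uniform missing model) The cells are the single entries.
2. (Column block missing model) The cells are consecutive groups of $b$ tubes.
3. (Frontal slice missing model) The cells are the frontal slices.

Each iteration draws a uniform row index $i$ and a fresh mask. Let $\mathcal A_I$ be $\mathcal A_{i::}$ with all entries outside the cell $I$ set to zero. Let $D_I\in\{0,1\}$ indicate that $I$ is observed, and put $\tilde{\mathcal A}_{i::}=\sum_I D_I\mathcal A_I$. The update direction of [1] is
$$g(\mathcal X)=\frac1{p^2}\tilde{\mathcal A}_{i::}^T*(\tilde{\mathcal A}_{i::}*\mathcal X-p\mathcal B_{i::})-\frac{1-p}{p^2}\big(\mathcal C\circ(\tilde{\mathcal A}_{i::}^T*\tilde{\mathcal A}_{i::})\big)*\mathcal X ,$$
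where $\circ$ is the entrywise product. In each model, the correction tensor of [1, Proposition 1] satisfies $\mathcal C\circ(\tilde{\mathcal A}_{i::}^T*\tilde{\mathcal A}_{i::})=\sum_I D_I\,\mathcal A_I^T*\mathcal A_I$. Hence
$$g(\mathcal X)=\sum_I\frac{D_I}{p}\,\mathcal A_I^T*\Big(\mathcal A_I*\mathcal X+\sum_{J\ne I}\frac{D_J}{p}\,\mathcal A_J*\mathcal X-\mathcal B_{i::}\Big).\tag{1}$$
With independent copies $g_1,g_2,\dots$ of $g$, the iterates of mSGDT are
$$\mathcal X^t=\mathcal P_{\mathcal W}\big(\mathcal X^{t-1}-\alpha_tg_t(\mathcal X^{t-1})\big).$$

**Definition 2** (Worst-case error). An instance is *normalized* if every row slice has norm at most $1$, and $\mathcal W$ is a closed convex subset of $\{\|\mathcal X\|\le2\}$ containing $\mathcal X_\star$ and $\mathcal X^0$. Fix the model, $n$, $p$ and the step sizes. We write $\mathcal E_T$ for the supremum of $\mathbb E F(\mathcal X^T)$ over normalized instances of all sizes $m,\ell,q$.

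In this notation, [1, Theorem 1] gives, for $\alpha_t=C/\sqrt t$,
$$\mathcal E_T\le\Big(\frac{16}{C}+\frac{40\,Cn^2}{p^3}\Big)\frac{2+\log T}{\sqrt T}.\tag{2}$$

## 2 The Last Iterate of mSGDT

The last iterate of SGD is well understood over the class of convex Lipschitz functions. Harvey, Liaw, Plan and Randhawa [5] showed that the logarithm in [4] is necessary, and Zamani and Glineur [6] found exact deterministic rates. Beretta and coauthors obtained the logarithm on the real line, for a constant step size [9] and for steps $C/\sqrt t$ with i.i.d. additive noise [8]. Step sizes that depend on $T$ can remove it [14]. Kornowski and Shamir [7] proved that $\sqrt{\log T/T}$ is the best rate for step sizes that do not.

These lower bounds are free to choose the objective, so they do not apply to least squares. For smooth objectives with noise, the upper bounds of Liu and Zhou [10] and Attia et al. [11] still contain logarithms for the standard step sizes.

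Our lower bound covers the following step sizes.

**Definition 3** (Regular step sizes). A sequence $\alpha_1\ge\dots\ge\alpha_T$ is *$T$-regular* if
$$T^{-0.51}\le\alpha_T\le T^{-0.49}\qquad\text{and}\qquad \alpha_t\le(T/t)^{0.51}\alpha_T\quad\text{for all }t\le T.$$

For large $T$, this includes $C/\sqrt t$ and the constant step size $C/\sqrt T$. It also includes the switching schedule $\min\{\alpha,C/\sqrt t\}$ recommended in [1].

Put $\theta=n$ in the column block model and $\theta=1$ in the other two models, and let
$$v=\theta^2\,\frac{1-p}{p^2}.$$

**Theorem 1.** *Fix $0<p<1$, $n$, and one of the three models, with $n\ge2$ in the frontal slice model. For all sufficiently large $T$ and all $T$-regular step sizes, there is a normalized instance on which*
$$F(\mathcal X^T)\ge6\cdot10^{-7}\,\min\Big\{v\alpha_T,\ \frac1{T\alpha_T}\Big\}\log T$$
*with probability at least $0.9$. The instance has $q=1$, its sizes $m$ and $\ell$ are polynomial in $T$, and $\mathcal W$ is a polytope.*

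**Theorem 2.** *Fix $0<p\le1$, $n$, $C>0$ and one of the three models. For $\alpha_t=C/\sqrt t$,*
$$\mathcal E_T\le 8\,Cn^2\,\frac{1-p}{p^2}\cdot\frac{\log T}{\sqrt T}+O\Big(\frac1{\sqrt T}\Big),$$
*where the implied constant depends only on $n$, $p$ and $C$.*

Theorem 2 combines a variance computation with a known last-iterate argument. Its role is to show that Theorem 1 is sharp.

**Corollary 3.** *Fix $p$, $n$ and the model as in Theorem 1.*

1. *Let $\alpha_t=C/\sqrt t$. Then $\mathcal E_T=\Theta(\log T/\sqrt T)$ for every $C>0$. If $C\le p/n$, then for all large $T$,*
$$5\cdot10^{-7}\,\theta^2\ \le\ \frac{p^2\sqrt T}{C(1-p)\log T}\,\mathcal E_T\ \le\ 9n^2 .$$
2. *Every nonincreasing infinite sequence of positive step sizes satisfies*
$$\limsup_{T\to\infty}\ \mathcal E_T\sqrt{T/\log T}>0 .$$

The range $C\le p/n$ contains the value of $C$ that minimizes (2). In this range, the two sides of part 1 differ by an absolute constant in the column block model and in the matrix case $n=1$. Part 2 is tight: by [7, Theorem 5], step sizes proportional to $1/\sqrt{t(1+\log t)}$ give error $O(\sqrt{\log T/T})$ for every convex objective on a bounded domain, provided the stochastic gradients have bounded second moments.

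We deduce Theorem 1 from a statement that does not involve tensors. Let $(\nu,\kappa,\xi)$ be a bounded random triple such that $\nu,\kappa\ge0$ and
$$\bar\nu:=\mathbb E\nu>0,\qquad \eta:=\mathbb P(\xi=1)>0,\qquad \mathbb P(\xi\le0)=1-\eta .$$
Let $j$ be uniform on $\{1,\dots,N\}$ and independent of the triple. On a Euclidean space with orthonormal basis $e_0,e_1,\dots$, consider the update direction
$$g(x)=\nu x_0e_0+(\kappa x_j-\xi)e_j.\tag{3}$$

**Theorem 4.** *Fix the law of $(\nu,\kappa,\xi)$, let the step sizes be $T$-regular, and let $N=T^3$. For large $T$, there are a polytope $W$ in dimension $O(T^4)$ with $0\in W\subset\{\|x\|\le\alpha_T\sqrt{\eta T}\}$ and a starting point $x^0\in W$ with the following property. SGD projected onto $W$, using independent copies of (3), satisfies*
$$\frac{\bar\nu}2\,(x^T_0)^2\ge10^{-5}\,\eta\,\alpha_T\log T$$
*with probability $1-o(1)$, uniformly over the step sizes.*

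For example, take $\nu=1$, $\kappa=0$ and a uniform sign $\xi$. This is projected SGD on $\frac12x_0^2$ with i.i.d. additive noise of norm one. Theorem 4 gives error $\Omega(\log T/\sqrt T)$ for steps of order $1/\sqrt t$, and $\Omega(\sqrt{\log T/T})$ for the constant step $1/\sqrt{T\log T}$. These match, in their dependence on $T$, the upper bounds of [10] for smooth objectives under the same two schedules.

## 3 Lower Bound Proofs

The construction in [5] uses a new coordinate at each step, so the objective can tell the time from the iterate. In (3), the noise hits a random coordinate, and $W$ must work for almost every order in which the coordinates are hit.

We therefore treat each positive noise increment as a *particle* placed at a random *site*, and make $W$ symmetric under permutations of the sites. The projection turns each new particle into a direction that records its time of birth, and then slowly shrinks it. Together the particles act as a clock. The clock drives $x_0^2$ up by a fixed amount each time the number of remaining steps is halved.

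Three ingredients have precedents. Accumulating a harmonic sum over the remaining time is the idea of [5]. Taking the domain to be the convex hull of a prescribed trajectory is standard in performance estimation [15]. Turning a vector with little loss by many projections is the mechanism behind Hundal's example [16].

In Sections 3.1 and 3.2, $T$ is large and implied constants depend only on the law of $(\nu,\kappa,\xi)$.

### 3.1 The Polytope

Let $\lambda_t=\alpha_t/\alpha_T$ for $t\le T$, and $\lambda_t=1$ for $t>T$. After dividing the iterates by $\alpha_T/18$, a step from $x$ becomes
$$x\ \mapsto\ \mathcal P_W\big(x-\alpha_t(\nu x_0e_0+\kappa x_je_j)+18\lambda_t\xi e_j\big).\tag{4}$$
We work in these units. Set
$$H=T^{7/8},\qquad d=\lceil T^{1/4}\rceil,\qquad\Delta=\lceil T^{0.51}\rceil,\qquad\gamma^2=\frac{\eta}{18\,\bar\nu\,\alpha_T},\qquad\beta=\frac{17}{12}.$$
Let $M$ be the least multiple of $3$ with $M\ge\eta T+2H$, and let $L=\lfloor M-H\rfloor$.

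The index $i\in\{0,\dots,L\}$ will count the steps with $\xi=1$. Put $k_i=1-i/M$ and $\tau_i=-\log k_i$. Then $Mk_i\ge H$ and $\tau_i-\tau_{i-1}\le1/(Mk_i)\le 1/H$. For two indices $i,i'$, we always write
$$w=\frac{\min(k_i,k_{i'})}{\max(k_i,k_{i'})},\qquad\chi=\operatorname{sgn}(i-i')\,w(1-w).$$

**The slow coordinates.** Define $\Lambda_i$ and $u_i\ge1$ by
$$\Lambda_i=\lambda_{\lceil i/\eta+\Delta\rceil},\qquad u_i^2=1+\sum_{r=1}^i\frac{\tau_r-\tau_{r-1}}{\Lambda_r}.$$
The sequence $\Lambda_r$ is nonincreasing, and regularity gives $1\le\Lambda_r\le M/r$. Thus $1-k_r\le1/\Lambda_r\le1$. Since $\sum_r k_r(\tau_r-\tau_{r-1})\le1$, we get
$$\tau_i\le u_i^2\le1+\tau_i=O(\log T).\tag{5}$$
The next lemma is proved in the Appendix.

**Lemma 1.** *There are vectors $y_0,\dots,y_L$ of norm at most $1$ in $Y=\mathbb R^{L+1}$ such that, for $1\le i\le L$ and $0\le i'\le L$:*

- (a) $M\langle y_{i-1}-y_i,\,y_{i'}-y_i\rangle+\Lambda_iu_i(u_i-u_{i'})\le\frac52\chi+3(1-w)^2+O(1/H)$;
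- (b) $M\langle y_{i-1}-y_i,\,y_0-y_i\rangle+\Lambda_iu_i^2\le3+\Lambda_i+O(1/H)$;
- (c) $M\|y_{i-1}-y_i\|^2=O(1/H)$.

**The particles.** In $L^2(0,\infty)$, let
$$P_i(\omega)=k_i\,\omega^{1/2}\,\mathbf 1[\omega\le1/k_i],\qquad Q_i(\omega)=2k_i^2\,\omega^{3/2}\,\mathbf 1[\omega\le1/k_i].$$
Integration gives
$$\langle P_i,P_{i'}\rangle=\frac w2,\qquad\langle Q_i,Q_{i'}\rangle=w^2,\qquad\langle P_i,Q_{i'}\rangle-\langle Q_i,P_{i'}\rangle=\frac23\chi.\tag{6}$$
Let $V$ be the span of these vectors and of one further unit vector $e$ orthogonal to all of them. For $r<0$, set $k_r=1$, $P_r=P_0$ and $Q_r=Q_0$. For $r\le i$, put $Q_{i,r}=(k_i/k_r)^2Q_r$. Then $\|Q_{i,r}\|\le1$ and
$$\langle Q_{i,r},Q_{i',r'}\rangle=k_i^2k_{i'}^2\min\{k_r^{-4},k_{r'}^{-4}\},\qquad\sum_{-M/3<r\le i}k_r^{-4}=\frac{M}{3k_i^3}\big(1+O(1/H)\big).\tag{7}$$
The second formula follows by comparing the terms with $r\ge1$ to an integral.

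Let $\Psi(s;P,Q)$, for $s\ge0$, be the piecewise linear path with values
$$18e,\qquad 9e-\beta P,\qquad 3e+Q,\qquad Q$$
at $s=0,1,2,3$, and equal to $Q$ for $s\ge3$. At count $i$, the particle born at count $r$, where $-M/3<r\le i$, has *age* $i-r$ and position
$$z_{i,r}=\Psi\big((i-r)/d;\,P_r,\,Q_{i,r}\big)\in V.$$
Write $\Psi_i(s)=\Psi(s;P_i,Q_i)$. If $i-r\le3d$, then by (6) both $\|P_r-P_i\|$ and $\|Q_{i,r}-Q_i\|$ are $O(\sqrt{d/H})=O(T^{-1/4})$. In particular,
$$z_{i,r}=\Psi_i\big((i-r)/d\big)+O(T^{-1/4})\qquad\text{for } i-r\le3d.\tag{8}$$

**The domain.** The ambient space is $\mathbb R\oplus Y\oplus V^N$, which has dimension $O(T^4)$. We write its elements as $x=(x_0,x_Y,x[1],\dots,x[N])$ and call $x[j]$ the content of site $j$. The vector $e_j$ in (3) is $e$ placed at site $j$. Put $u(x)=x_0/\gamma$.

For $0\le i\le L$ and an injection $\phi$ from $\{r:-M/3<r\le i\}$ to $\{1,\dots,N\}$, let $Z(i,\phi)$ be the point with
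$$x_0=\gamma u_i,\qquad x_Y=\sqrt{M/18}\,(y_i-y_0),\qquad x[\phi(r)]=z_{i,r},$$
and with all other sites equal to zero. Define $W$ to be the convex hull of $0$ and all the points $Z(i,\phi)$.

Every $x\in W$ has $\|x[j]\|\le18$, $0\le x_j\le18$ for $1\le j\le N$, and $0\le u(x)=O(\sqrt{\log T})$. By (7),
$$\|x\|^2\le\Big(\frac13+\frac4{18}+o(1)\Big)M\le\eta T .$$
This gives the radius claimed in Theorem 4.

The following lemma is the main step. It says that the prescribed motion satisfies the variational inequality of a projection, up to a small error and a term that the gradient in $x_0$ will cancel.

**Lemma 2.** *Let $1\le i\le L$, $Z=Z(i,\phi)$ and $j=\phi(i)$. Let $Z^-=Z(i-1,\phi)$, with $\phi$ restricted to $r<i$. For all $\lambda\ge\Lambda_i$ and $x\in W$,*
$$\langle Z^-+18\lambda e_j-Z,\ x-Z\rangle+\frac{\Lambda_i}{18}\,u_i\big(u_i-u(x)\big)\le O(T^{-1/4}).\tag{9}$$

*Proof.* The left side is affine in $x$, so we may assume that $x=Z(i',\phi')$ or $x=0$. We estimate its parts in turn.

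*Slow coordinates.* The coordinate $x_0$ contributes $O(\gamma^2H^{-1}\sqrt{\log T})=O(T^{-1/4})$ to the inner product. By Lemma 1, the coordinate $x_Y$ and the last term on the left of (9) together contribute at most
$$\frac5{36}\chi+\frac16(1-w)^2+O(1/H)\tag{10}$$
if $x=Z(i',\phi')$, and at most $\Lambda_i$ if $x=0$.

*The new site.* Site $j$ contributes $18(\lambda-1)(x_j-18)\le0$. For $x=0$, this equals $-324(\lambda-1)$.

*The other sites.* Let $f_l=\Psi_i(l-1)-\Psi_i(l)$, so that
$$f_1=9e+\beta P_i,\qquad f_2=6e-\beta P_i-Q_i,\qquad f_3=3e,\qquad f_l=0\ \ (l\ge4).$$
For $r<i$, write
$$z_{i-1,r}-z_{i,r}=\frac1d\,f_{\lceil(i-r)/d\rceil}+\frac2{Mk_i}\,Q_{i,r}+\varepsilon_r.$$
We have $Q_{i-1,r}=(1+1/(Mk_i))^2Q_{i,r}$. So $\|\varepsilon_r\|\le H^{-2}$ for ages above $3d$. For the other $3d$ ages, the estimates preceding (8) give $\|\varepsilon_r\|=O(T^{-1/4}/d+1/H)$. Hence $\sum_r\|\varepsilon_r\|=O(T^{-1/4})$.

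Site contents are bounded, so these sites contribute
$$A(x)-A(Z)+B(x)-B(Z)+O(T^{-1/4}),$$
where, with $h_l=f_l-f_{l+1}$,
$$A(x)=\frac1d\sum_{l=1}^3\sum_{a=1}^{ld}\big\langle h_l,\,x[\phi(i-a)]\big\rangle,\qquad B(x)=\frac2{Mk_i}\sum_{r<i}\big\langle Q_{i,r},\,x[\phi(r)]\big\rangle .$$
We now bound $A$ and $B$ at $x=Z(i',\phi')$, uniformly in the placement $\phi'$.

*The functional $A$.* We have
$$h_1=3e+2\beta P_i+Q_i,\qquad h_2=3e-\beta P_i-Q_i,\qquad h_3=3e,$$
and $\|\beta P_i\|<1.01$. Thus each $h_l$ is $3e$ plus an orthogonal part of norm at most $3.02$. It therefore has positive inner product with any vector whose $e$-coordinate is at least $3$ and whose orthogonal part has norm at most $2.01$. This has two consequences.

- The function $\psi_l(s)=\langle h_l,\Psi_{i'}(s)\rangle$ decreases on $[0,3]$.
- If $z\perp e$ and $\|z\|\le1$, then $\langle h_l,z\rangle\le\psi_l(l)$. For $l\le2$, apply the observation to $\Psi_{i'}(l)-z$. For $l=3$, both sides vanish.

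The second fact covers the empty sites of $x$ and its particles of age above $3d$. The remaining particles are covered by (8). So the sum of $\langle h_l,x[\cdot]\rangle$ over any $ld$ distinct sites is at most
$$\sum_{a=0}^{ld-1}\psi_l(a/d)+O(dT^{-1/4})=d\int_0^l\psi_l(s)\,ds+O(dT^{-1/4}).$$
By (6),
$$\sum_{l=1}^3\int_0^l\psi_l(s)\,ds=\sum_{l=1}^3\Big\langle f_l,\frac{\Psi_{i'}(l-1)+\Psi_{i'}(l)}2\Big\rangle=162-\frac{w^2}2-\frac\beta3\chi .$$
Therefore
$$A(x)\le162-\frac{w^2}2-\frac\beta3\chi+O(T^{-1/4}).\tag{11}$$
For $x=Z$, the sites in the $l$th sum hold the particles of ages $1,\dots,ld$. Hence $A(Z)=162-\frac12+O(T^{-1/4})$.

*The functional $B$.* The particles of $x$ of age below $3d$ contribute $O(d/H)$. The other nonzero terms are inner products $\langle Q_{i,r},Q_{i',r'}\rangle$ in which each $r$ and each $r'$ occurs at most once. By (7), their sum is at most $k_i^2k_{i'}^2\sum_{r\le\min(i,i')}k_r^{-4}$. Thus
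$$B(x)\le\frac23\cdot\frac{k_ik_{i'}^2}{\max(k_i,k_{i'})^3}+O(d/H)=\frac{w+w^2+\chi}3+O(d/H).\tag{12}$$
For $x=Z$ we have $r'=r$ in each term, so $B(Z)=\frac23+O(d/H)$.

*Conclusion.* For $x=Z(i',\phi')$, the bounds (11) and (12) give
$$A(x)-A(Z)+B(x)-B(Z)\le\frac{1-\beta}3\chi-\frac16(1-w)^2+O(T^{-1/4}).$$
Since $(1-\beta)/3=-5/36$, this cancels (10). For $x=0$ we have $A(x)=B(x)=0$, so the left side of (9) is at most $\Lambda_i-324(\lambda-1)-161<0$. ∎

### 3.2 Tracking the Prescribed Trajectory

*Proof of Theorem 4.* Start at any point $x^0=Z^0=Z(0,\phi)$. Let $j_t$ be the site drawn at step $t$, and let $i_t$ be the number of steps up to $t$ with $\xi=1$. Let $\Omega_t$ be the event that

- $j_1,\dots,j_t$ are distinct and avoid the initially occupied sites, and
- $|i_s-\eta s|\le\eta\Delta$ for all $s<t$.

The events $\Omega_t$ decrease with $t$, and $\Omega_t$ is independent of the triple drawn at step $t$. Since $N=T^3$, a union bound and Hoeffding's inequality give $\mathbb P(\Omega_T)=1-o(1)$.

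On $\Omega_t$ we have $i_t\le L$. Extend $\phi$ by letting $\phi(r)$ be the site of the $r$th step with $\xi=1$, and put $Z^t=Z(i_t,\phi)$.

Fix a step $t$ and work on $\Omega_t$. Write $x=x^{t-1}$, $j=j_t$ and $i=i_{t-1}+1$. The definition of $\Lambda_i$ gives
$$\lambda_{t+3\Delta}\le\Lambda_i\le\lambda_t.\tag{13}$$
Let $x'$ be the point that is projected in (4), and let $Z'=Z^{t-1}+18\lambda_t\xi e_j$. Since $Z^t\in W$, we have $\|x^t-Z^t\|^2\le\langle x'-Z^t,\,x^t-Z^t\rangle$. Splitting $x'-Z^t$ at $Z'$ and applying Young's inequality yields
$$\|x^t-Z^t\|^2\le\|x'-Z'\|^2+2\langle Z'-Z^t,\,x^t-Z^t\rangle.\tag{14}$$

Put $U=u_{i-1}(u(x)-u_{i-1})$. Site $j$ is empty in $Z^{t-1}$, and $\nu,\kappa\ge0$. Also $u(x)(u(x)-u_{i-1})\ge U$. Expanding the first term of (14) therefore gives
$$\|x'-Z'\|^2\le\|x-Z^{t-1}\|^2-2\alpha_t\nu\gamma^2\,U+O(\lambda_t^2\alpha_T\log T).\tag{15}$$

If $\xi\le0$, then $Z^t=Z^{t-1}$, and the second term of (14) is $36\lambda_t\xi x^t_j\le0$. If $\xi=1$, Lemma 2 bounds it by
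$$\frac{\Lambda_i}9\,u_i\big(u(x^t)-u_i\big)+O(T^{-1/4}).$$
Here $|u(x^t)-u(x)|\le\|x'-x\|/\gamma=O(\lambda_tT^{-0.245})$ and $u_i-u_{i-1}\le1/H$. Together with (5) and (13), this shows that the second term is at most
$$\frac{\lambda_t}9\,U+O(R_t),\qquad R_t:=(\lambda_t-\lambda_{t+3\Delta})\log T+\lambda_t^2\,T^{-0.24}.$$

Now average over the triple drawn at step $t$. The choice of $\gamma$ gives $2\alpha_t\bar\nu\gamma^2=\eta\lambda_t/9$, so the two multiples of $U$ cancel. The error term in (15) is also $O(R_t)$. Hence
$$\mathbb E\big[\|x^t-Z^t\|^2\mathbf 1_{\Omega_t}\big]\le\mathbb E\big[\|x^{t-1}-Z^{t-1}\|^2\mathbf 1_{\Omega_{t-1}}\big]+O(R_t).$$
By regularity,
$$\sum_{t\le T}\lambda_t^2=O(T^{1.02}),\qquad\sum_{t\le T}(\lambda_t-\lambda_{t+3\Delta})\le\sum_{t\le3\Delta}\lambda_t=O(T^{0.76}).$$
So $\mathbb E[\|x^T-Z^T\|^2\mathbf 1_{\Omega_T}]=O(T^{0.78})=o(H)$. By Markov's inequality, with probability $1-o(1)$ the event $\Omega_T$ holds and $\|x^T-Z^T\|^2\le H$.

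It remains to read off $x^T_0$ on this event. For $i=i_T$ we have $Mk_i=(2+o(1))H$. Thus $u_i^2\ge\frac18\log T-O(1)$ by (5), and $1\le\Lambda_i\le2$. Parts (a) and (b) of Lemma 1 show that
$$\sqrt{18M}\,\langle y_{i-1}-y_i,\ x_Y-Z^T_Y\rangle+\Lambda_iu_i\big(u_i-u(x)\big)\le O(1)$$
at $x=0$ and at every $x=Z(i',\phi')$, and therefore on all of $W$. At $x=x^T$, the first term is $O(1)$ in absolute value by part (c). Hence $u(x^T)\ge u_i-O(1/u_i)$, and $u(x^T)^2\ge\frac18\log T-O(1)$.

In the original units, this says that
$$\frac{\bar\nu}2(x_0^T)^2=\frac{\bar\nu}2\Big(\frac{\alpha_T}{18}\Big)^2\gamma^2u(x^T)^2\ge\frac{\eta\,\alpha_T}{16\cdot18^3}\big(\log T-O(1)\big).$$
Since $16\cdot18^3<10^5$, the theorem follows. ∎

### 3.3 The Three Missing Data Models

We now let the mask generate the noise in (3).

*Proof of Theorem 1.* Choose three unit tubes as follows.

- In the column block model, $\iota=\iota'=\iota''=(1,\dots,1)/\sqrt n$.
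- In the other two models, $\iota=\delta_0$, $\iota'=\delta_1$ and $\iota''=\delta_{-1}$.

In each case, $\iota^T=\iota$ and $\iota*\iota=\iota'*\iota''=\sqrt\theta\,\iota$.

Use one column for each coordinate of the space in Theorem 4, and one further *anchor* column. In the column block model, add zero columns so that $b$ divides $\ell$ and the anchor shares its block only with zero columns.

Let $\varsigma\in[-1,1]$ be a parameter. Define $\mathcal X(x)\in\mathbb R^{\ell\times1\times n}$ to have tube $x_j\iota$ at each coordinate $j$, tube $\varsigma\iota''$ at the anchor, and zeros elsewhere. The map $x\mapsto\mathcal X(x)$ is an affine isometry.

The tensor $\mathcal A$ has $2N$ row slices, each of norm one.

1. There are $N$ copies of the row slice whose only nonzero tube is $\iota$, in column $0$.
2. For each $1\le j\le N$, there is one row slice with $\iota/\sqrt2$ in column $j$ and $\iota'/\sqrt2$ in the anchor column.

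Put $\mathcal X_\star=\mathcal X(0)$ and $\mathcal B=\mathcal A*\mathcal X_\star$. The rows of the first kind give $F(\mathcal X(x))\ge\theta x_0^2/4$.

In every model, the support of each nonzero tube lies in a single cell. The two tubes in a row of the second kind lie in different cells. This is where the frontal slice model needs $n\ge2$.

Our domain will lie in the image of $\mathcal X(\cdot)$, so the projection discards the anchor component of the update. By (1), the remaining component has the form (3), with $(\nu,\kappa,\xi)$ replaced by
$$\Big(\frac{\theta D}p,\ 0,\ 0\Big)\qquad\text{or}\qquad\Big(0,\ \frac{\theta D}{2p},\ \frac{\varsigma\theta D}{2p}\Big(1-\frac{D'}p\Big)\Big),\tag{16}$$
each with probability $1/2$. Here $D$ and $D'$ are independent Bernoulli$(p)$ variables.

For $\varsigma\ne0$, the third entry takes exactly one positive value $\zeta$. Let $\eta$ be its probability.

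- If $p\ge1/2$, take $\varsigma>0$. Then $\zeta=\varsigma\theta/(2p)$ and $\eta=p(1-p)/2$.
- If $p<1/2$, take $\varsigma<0$. Then $\zeta=|\varsigma|\theta(1-p)/(2p^2)$ and $\eta=p^2/2$.

In both cases $\eta\zeta^2=\varsigma^2v\max\{p,1-p\}/8$. We can therefore choose $|\varsigma|\le1$ so that
$$\eta\zeta^2=\frac1{16}\min\Big\{v,\ \frac1{T\alpha_T^2}\Big\}.$$

Dividing the third entry of (16) by $\zeta$ gives a triple as in Theorem 4, with $\bar\nu=\theta/2$ and with a law that does not depend on $T$. Let $W$ and $x^0$ be the resulting polytope and starting point. Put $\mathcal W=\mathcal X(\zeta W)$ and $\mathcal X^0=\mathcal X(\zeta x^0)$. The instance is normalized, because $|\varsigma|\le1$ and $\zeta\alpha_T\sqrt{\eta T}\le1/4$.

The iterates of mSGDT are exactly $\mathcal X(\zeta x^t)$. So, with probability $1-o(1)$,
$$F(\mathcal X^T)\ge\frac{\bar\nu}2\,\zeta^2(x_0^T)^2\ge\frac{10^{-5}}{16}\min\Big\{v\alpha_T,\ \frac1{T\alpha_T}\Big\}\log T .$$
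This proves the theorem. ∎

**Remark.** Neither rank deficiency nor redrawing the mask is essential. Repeat each row slice $T^3$ times, and append the $\ell=O(T^4)$ row slices of the identity tensor with consistent right-hand sides. Then $F$ is strongly convex, with a modulus that depends on $T$, and the lower bound on $F$ changes by a factor $1-o(1)$. With probability $1-o(1)$, no appended row is drawn and no row is drawn twice. Hence Theorem 1 also holds when a single mask is drawn before the run.

### 3.4 Other Step Sizes

*Proof of Corollary 3.* Part 1 follows from Theorems 1 and 2, since $C\le p/n$ implies $Cv\le1/C$.

For part 2, suppose that $\mathcal E_T=o(\sqrt{\log T/T})$, and let $S_T=\sum_{t\le T}\alpha_t$. As in [7], we first use two scalar examples to restrict the step sizes.

*The steps cannot be too small.* Take a single row slice whose only nonzero tube is $\sqrt h\,\delta_0$, where $h=\min\{1,p/(2S_T)\}$, and let $\mathcal B=0$. Restrict the corresponding unknown tube to $x\delta_0$ with $0\le x\le1$, and start at $x=1$. Step $t$ lowers $x$ by at most $\alpha_th/p$, so $x^T\ge1/2$ and $\mathcal E_T\ge h/8$. Therefore
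$$S_T\big/\sqrt{T/\log T}\to\infty.\tag{17}$$

*The steps cannot be too large.* Take a single row slice of the second kind from Section 3.3, with $\varsigma=1$ and one free coordinate $x\in[-1,1]$. Then $F=\theta x^2/4$, and a step is
$$x\mapsto\mathcal P_{[-1,1]}\big(x+\alpha_t(\xi-\kappa x)\big),\qquad\kappa=\frac{\theta D}{2p},\qquad\xi=\kappa\Big(1-\frac{D'}p\Big).$$
By assumption, $m_t:=\mathbb E(x^t)^2\to0$. If $|x|\le1/2$, the event $\{D=1,D'=0\}$ moves $x$ by at least $\min\{1/2,\alpha_t/4\}$. So $\alpha_t\to0$.

Let $\sigma^2=\mathbb E\xi^2>0$. There is a constant $c>0$ such that, for all large $t$,
$$m_t\ge(1-c\alpha_t)m_{t-1}+\sigma^2\alpha_t^2 .$$
Indeed, if $|x|\le1/2$, the projection is inactive and $\mathbb E[\xi\mid\kappa]=0$. If $|x|>1/2$, then $x^2$ changes by $O(\alpha_t)$, which is $O(\alpha_tx^2)$. We iterate this inequality, using $\alpha_t^2\ge\alpha_t\alpha_T$ and $S_T\to\infty$, and obtain $m_T\ge(1-o(1))\sigma^2\alpha_T/c$. Hence
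$$\alpha_T=o\big(\sqrt{\log T/T}\big).\tag{18}$$

By (17), the sequence $\alpha_tt^{0.51}$ is unbounded. So there are infinitely many $T$ at which it is at least $1$ and exceeds all its earlier values. By (18), the step sizes are $T$-regular at all large such $T$.

At these times $S_T\le3T\alpha_T$, so (17) gives $\alpha_T\sqrt{T\log T}\to\infty$. Together with (18), this shows that both $\alpha_T\log T$ and $\log T/(T\alpha_T)$ exceed $\sqrt{\log T/T}$ by factors tending to infinity. Theorem 1 now contradicts the assumption. ∎

## 4 Conclusion

We have shown that the rate $\log T/\sqrt T$ in [1, Theorem 1] is the true worst-case rate of mSGDT when data are missing, and that another nonincreasing schedule independent of $T$ saves at most a factor $\sqrt{\log T}$. The rate $1/\sqrt T$ is available by averaging the iterates or by using step sizes that depend on the horizon [10, 14].

Our examples use a specially built domain whose dimension grows with $T$, and their constants are small. They limit what can be proved uniformly over convex domains. They do not predict the behavior on a ball, or without projection. It remains open whether part 2 of Corollary 3 holds for nonmonotone step sizes, and how small the dimension of a hard instance can be.

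## Appendix

We first prove Lemma 1. Lemma 3 then bounds the second moment of the update direction, which leads to Theorem 2.

*Proof of Lemma 1.* The function
$$\varphi(s)=\Big(\frac52-|s|\Big)\exp\Big(-\frac{|s|}2\Big)-\frac32\exp\Big(-\frac{3|s|}2\Big)$$
has Fourier transform
$$\frac{8\omega^2}{(\omega^2+1/4)^2(\omega^2+9/4)}\ge0 .$$
Hence the following kernel is positive semidefinite on $(0,\infty)$:
$$\Gamma(k,k')=\sqrt{kk'}\,\varphi\big(\log(k/k')\big)=\min(k,k')\Big(\frac52+\log w-\frac32w\Big),\qquad w=\frac{\min(k,k')}{\max(k,k')}.$$
Choose vectors with $\langle y_i,y_{i'}\rangle=\Gamma(k_i,k_{i'})$. Then $\|y_i\|^2=k_i\le1$.

The derivative $\partial_k\Gamma$ equals $\frac72+\log w-3w$ for $k\le k'$, and $\frac32w^2-w$ for $k\ge k'$. Both expressions equal $\frac12$ at $k=k'$, and $\partial_k\Gamma$ is $2$-Lipschitz as a function of $\log k$. Since $k_{i-1}-k_i=1/M$ and $\tau_i-\tau_{i-1}\le1/H$,
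$$M\langle y_{i-1}-y_i,\,y_{i'}-y_i\rangle=O(1/H)+\begin{cases}3(1-w)+\log w,&i'\le i,\\[2pt]-\frac12(1-w)(1+3w),&i'\ge i.\end{cases}\tag{19}$$
Taking $i'=i-1$ gives (c).

Let $\rho=\tau_i-\tau_{i'}$, so that $|\rho|=-\log w\ge1-w$. Because $\Lambda_r$ is nonincreasing,
$$\Lambda_i(u_i^2-u_{i'}^2)\le\rho\tag{20}$$
for either sign of $\rho$. Taking $i'=0$ in (19) and (20) gives (b).

For (a), inequality (20) gives
$$\Lambda_iu_i(u_i-u_{i'})\le\frac{u_i}{u_i+u_{i'}}\,\rho .$$
The larger of $u_i,u_{i'}$ is at most $\sqrt{1+|\rho|}\le1/w$ times the smaller. So the fraction lies between $w/(1+w)$ and $1/(1+w)$.

If $i'\le i$, the left side of (a) is therefore, up to $O(1/H)$, at most
$$3(1-w)-\frac{w\rho}{1+w}\le3(1-w)-\frac12w(1-w)=\frac52\chi+3(1-w)^2 .$$
If $i'\ge i$, we use $1+3w\ge4w$ to bound it, up to $O(1/H)$, by
$$-2w(1-w)-\frac{w|\rho|}{1+w}\le-\frac52w(1-w)=\frac52\chi .$$
This proves (a). ∎

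**Lemma 3.** *On a normalized instance, every $\mathcal X\in\mathcal W$ satisfies $\mathbb E g(\mathcal X)=\nabla F(\mathcal X)$ and*
$$\mathbb E\|g(\mathcal X)\|^2\le\frac{4n}pF(\mathcal X)+8n^2\,\frac{1-p}{p^2}.$$

*Proof.* Fix the row $i$, and put $\mathcal R=\mathcal A_{i::}*\mathcal X-\mathcal B_{i::}$. The variables $\epsilon_I=D_I/p-1$ are independent, with mean zero and variance $s=(1-p)/p$. Expanding (1),
$$g=\mathcal A_{i::}^T*\mathcal R+\sum_I\epsilon_I\big(\mathcal A_I^T*\mathcal R+(\mathcal A_{i::}-\mathcal A_I)^T*\mathcal A_I*\mathcal X\big)+\sum_{I\ne J}\epsilon_I\epsilon_J\,\mathcal A_I^T*\mathcal A_J*\mathcal X .$$
This gives the mean. Distinct monomials in the $\epsilon_I$ are orthogonal, and $\sum_I\|\mathcal A_I\|^2\le1$. So the second moment over the mask is at most
$$n(1+2s)\|\mathcal R\|^2+2n^2(s+s^2)\|\mathcal X\|^2 .$$
Now average over $i$, and use $1+2s\le2/p$, $s+s^2=(1-p)/p^2$ and $\|\mathcal X\|\le2$. ∎

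*Proof of Theorem 2.* We use the suffix argument of [4] in the weighted form of [17], restricted to the second half of the run as in [7]. Put
$$a_t=\alpha_{t+1},\qquad F_t=\mathbb EF(\mathcal X^t),\qquad G_t=\mathbb E\|g_{t+1}(\mathcal X^t)\|^2,\qquad \Sigma_k=\frac1k\sum_{t=T-k+1}^Ta_tF_t .$$
If $\mathcal Y\in\mathcal W$ is determined by time $s$, convexity and nonexpansiveness of the projection give
$$2\sum_{t=s}^Ta_t\big(F_t-\mathbb EF(\mathcal Y)\big)\le\mathbb E\|\mathcal X^s-\mathcal Y\|^2+\sum_{t=s}^Ta_t^2G_t.\tag{21}$$
Take $s=T-k$ and $\mathcal Y=\mathcal X^{s}$. Since $a_t$ is nonincreasing and $F\ge0$,
$$\Sigma_k-\Sigma_{k+1}=\frac{\Sigma_k-a_{T-k}F_{T-k}}{k+1}\le\frac1{2k(k+1)}\sum_{t=T-k}^Ta_t^2G_t .$$
Sum this over $1\le k<\lceil T/2\rceil$, and bound $\Sigma_{\lceil T/2\rceil}$ by (21) with $\mathcal Y=\mathcal X_\star$. The result is
$$a_TF_T\le\frac{16}T+\frac12\sum_{T/2<t\le T}\frac{a_t^2G_t}{\max\{1,T-t\}} .$$
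In this range $a_t^2\le2a_T^2$, so Lemma 3 yields
$$F_T\le\frac{16}{Ta_T}+a_T(2+\log T)\Big(8n^2\,\frac{1-p}{p^2}+\frac{4n}p\max_{T/2<t\le T}F_t\Big).\tag{22}$$
We always have $F_t\le8n$, so (22) first gives $F_t=O(\log t/\sqrt t)$, uniformly over normalized instances. Substituting this back, the maximum in (22) contributes only $O(\log^2T/T)$. This proves the theorem. ∎
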